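\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mm}{\mathrm{mm}}
\newcommand{\tex}{\tau_{\mathrm{ex}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Sharp Observation Times for Graph Recovery in\\ Contractive Network SDEs on Sparse Random Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with the exact constant, how long a nonlinear network SDE with $d$ nodes must be observed before its edges can be recovered. The drift is diagonally dominant once the known node volatilities are scaled out, and the graph is a sparse random digraph.
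We treat two problems.
\textit{i) Individual edges.} For a stationary system on a locally tree-like graph, we give each edge a \emph{discovery time} $\tau_{ij}$, defined by a max--min formula in transfer entropy rates. From one trajectory of length $\tau\log d$, a penalized quasi-likelihood estimator finds the edges with $\tau_{ij}\le\tau-\epsilon$, up to $o(d)$ errors. It requires smooth non-degenerate interactions, but does not need to know them. If the graph has maximal entropy to leading order, as directed Erd\H{o}s--R\'enyi graphs and block models do, then every list of $d^{1+o(1)}$ candidates misses all but $o(d)$ of the edges with $\tau_{ij}\ge\tau+\epsilon$. In homogeneous networks the transition is all-or-nothing.
\textit{ii) The whole graph.} Let each node have $k$ random parents, let the system start at zero, and let the interaction be known, bounded and sufficiently weak, with strength independent of $d$. Then the optimal probability of exact recovery jumps from zero to one at time $\tex\log d$, where $\tex$ is given by a random coding exponent.
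\end{abstract}

\section{Introduction}

A common way to model a high-dimensional time series is to attach each coordinate to a node of a graph and let it respond to its neighbors only. The network autoregression of \cite{nar} and the graph Ornstein--Uhlenbeck process of \cite{grou} are linear models of this kind. Iafrate and Iacus \cite{II} proposed the nonlinear network SDE (N-SDE)
\begin{equation}\label{eq:intro}
\de X^i_t=\Big(b_{ii}(X^i_t)+\sum_{j\in N_i}b_{ij}(X^i_t,X^j_t)\Big)\de t+\sigma_i(X^i_t)\de W^i_t,\qquad i=1,\dots,d,
\end{equation}
where $N_i$ is the set of parents of $i$ in a directed graph $G$. For parametric coefficients, they show that an adaptive Lasso recovers $G$ when $d$ is fixed and the observation time $T$ tends to infinity. The question behind their work is how long a \emph{large} network has to be observed.

For the linear system
\[
\de X_t=\Theta X_t\de t+\de W_t
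\]
with bounded degrees, Bento, Ibrahimi and Montanari \cite{BIM10,BIM11,BI} found the order of the answer. A time $C\log d$ suffices under an irrepresentability condition, and a time $c\log d$ is necessary, with constants that do not match. Results of matching order are also known for sparse, weakly coupled Hawkes networks \cite{hawkes} and for the voter model \cite{voter}. Lasso bounds for drifts given by a dictionary appear in \cite{APP}, under a restricted eigenvalue condition.

Exact constants are known when the observations are independent. In regression with an i.i.d.\ design, support recovery can be viewed as decoding for a multiple access channel \cite{JKR,SC}. All-or-nothing transitions occur in sparse regression \cite{RXZ} and for graphs planted among independent weights \cite{HL}. In a network SDE, however, the design is generated by the unknown graph, and the part of the network that has not yet been identified acts as hidden input with memory.

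For dynamical data, transfer entropy \cite{Schreiber} and directed information \cite{QKC} are standard scores for edges. Murphy et al.\ \cite{M1,M2} measure the limit of reconstruction by the ratio $I(G;X)/H(G)$ of mutual information to graph entropy. We connect these quantities to the observation time.

\paragraph{Open questions and main contributions.}
The results below assume known volatilities and a diagonally dominant drift. To our knowledge, they give the first matching constants for a nonlinear network SDE with coupling of fixed strength.

\begin{enumerate}
\item[(i)] \textit{Which edges can be found by a given time?} Bounds of order $\log d$ do not say what happens on that scale.

\item[] \textit{Contribution: a discovery time for each edge.} On sparse, locally tree-like random digraphs of maximal entropy, with stationary data and non-degenerate interactions, the edge $j\to i$ becomes recoverable at time $\tau_{ij}\log d$, with $\tau_{ij}$ given by \eqref{eq:tau}. This holds up to $o(d)$ exceptional edges (Theorems~\ref{thm:upper} and~\ref{thm:lower}). If all nodes have $k$ random parents and the same coefficients, almost all edges appear together at
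\[
T=\frac{k\log d}{\text{transfer entropy rate into a node}}.
\]

\item[(ii)] \textit{What is the price of not knowing the drift?} The estimators of \cite{II,BI,APP} are built on a parametric form.

\item[] \textit{Contribution: no price at leading order.} The times in (i) are attained by an estimator that does not know the coefficients. It needs no irrepresentability or restricted eigenvalue condition, and the sampling step may vanish at any rate.

\item[(iii)] \textit{When is the whole graph correct?} This is the criterion of \cite{II}. It is governed by rare events rather than by typical information rates.

\item[] \textit{Contribution: a sharp threshold for exact recovery.} For $k$ random parents, a start at zero, and a known, bounded, sufficiently weak interaction, the threshold is given by Gallager's function for the channel from a parent to its child (Theorem~\ref{thm:exact}).
\end{enumerate}

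Several tools are borrowed. The channel analogy comes from \cite{JKR,SC}, and the tilting used in (iii) from \cite{G65,G73}. The max--min formula is of the type found in the principal partition of a submodular function \cite{Fuji}. Our dimension-free filter estimate combines the relative entropy method of \cite{COC} with a coupling that forces finitely many coordinates, as in \cite{Hairer,TvH}. The main new step is Proposition~\ref{prop:key}, which controls the nonparametric likelihoods of all candidate parent sets at once.

Section~\ref{sec:model} sets out the model and defines the discovery times. Section~\ref{sec:edges} treats individual edges and gives closed formulas in the linear case. Section~\ref{sec:exact} treats exact recovery. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} contains the proofs.

\section{Network SDEs and discovery times}\label{sec:model}

\paragraph{Model.}
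Let $G=([d],E)$ be a directed graph without loops, with $(i,j)\in E$ when $j\in N_i$. We take the volatilities in \eqref{eq:intro} to be known, positive and smooth. The change of variable $x\mapsto\int_0^x\de y/\sigma_i(y)$, assumed to be onto $\mathbb R$, acts on each node separately and preserves the form of the drift. We therefore work with
\begin{equation}\label{eq:model}
\de X^i_t=B_i(X_t)\de t+\de W^i_t,\qquad B_i(x)=b_{ii}(x^i)+\sum_{j\in N_i}b_{ij}(x^i,x^j),
\end{equation}
and all assumptions refer to these transformed coefficients. The $W^i$ are independent two-sided Brownian motions, and $\mathcal F_t$ is generated by their increments up to time $t$. A \emph{network} is a graph together with its coefficients. For a set of nodes $S$ we write $X^S=(X^j)_{j\in S}$.

The process is observed at the times $t_a=a\Delta$, $a=0,\dots,n$. With $T=n\Delta$, the asymptotic scheme is
\[
d\to\infty,\qquad \Delta\to0,\qquad T/\log d\to\tau\in(0,\infty).
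\]
Our impossibility results hold even if the whole path $X_{[0,T]}$ is observed.

Let $V_r(i)$ be the ball of radius $r$ around $i$, ignoring directions, and let $V_r(U)=\bigcup_{i\in U}V_r(i)$. We call a ball a tree if the graph it induces has no undirected cycle. A pair of opposite edges counts as a cycle.

\paragraph{Assumptions.}
The constants $M\ge1$ and $\rho\in(0,1)$, and the positive function $\underline c$, do not depend on $d$.
\begin{enumerate}[label=($\mathbf{A\arabic*}$)]
\item\label{A1} (Diagonal dominance) The coefficients are $C^1$. Put $\kappa_{ij}=\sup|\partial_2b_{ij}|$. For each $i$ there is $\mu_i\in[1/M,M]$ such that
\[
|B_i(0)|\le M,\qquad -M\le\partial_iB_i\le-\mu_i,\qquad \sum_{j\in N_i}\kappa_{ij}\le\rho\mu_i .
\]
\end{enumerate}
Under \ref{A1}, two solutions driven by the same noise approach each other exponentially fast. So there is a unique stationary solution, and it is adapted to $(\mathcal F_t)$. Outside Section~\ref{sec:exact} and its proof, $X$ is this solution.
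\begin{enumerate}[label=($\mathbf{A\arabic*}$),start=2]
\item\label{A2} (Non-degenerate edges) For $(i,j)\in E$, the function $\partial_2b_{ij}$ is $M$-Lipschitz and $\E|\partial_2b_{ij}(X^i_0,X^j_0)|^2\ge\underline c(|N_i|)$.
\end{enumerate}
The network may be random and independent of $W$. Then \ref{A1} and \ref{A2} are required of each realization, and we use two further conditions.
\begin{enumerate}[label=($\mathbf{G\arabic*}$)]
\item\label{G1} (Sparse and locally tree-like) For every $r$, $\sup_d d^{-1}\sum_i\E|V_r(i)|^2<\infty$, and the expected fraction of nodes $i$ for which $V_r(i)$ is not a tree tends to zero.
\item\label{G2} (Maximal entropy) $H(G)\ge\E|E|\log d-o(d\log d)$.
\end{enumerate}

\paragraph{Discussion of the assumptions.}
Condition \ref{A1} is a nonlinear version of the row-sum condition for ergodicity in \cite{II}. Condition \ref{A2} serves to distinguish a parent from its own neighbors, and $\underline c$ does not enter any threshold. Condition \ref{G2} says that locating an edge costs $\log d$ nats. The coefficients may depend on $G$ in any way.

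\begin{example}[Random digraphs]
Suppose that, given some node labels, the ordered pairs become edges independently with probabilities at most $C/d$. This includes directed Erd\H{o}s--R\'enyi graphs and block models. Counting paths and short cycles gives \ref{G1}, and the bound $P(G=g)\le(C/d)^{|E(g)|}$ gives \ref{G2}. Both conditions also hold if each node independently draws a uniform set of $k$ parents. When degrees are unbounded, \ref{A1} can be met by dividing the interactions by $|N_i|$, as in \cite{nar}.
\end{example}

\paragraph{Discovery times.}
For a given network and $S\subseteq[d]\setminus\{i\}$, put
\[
\iota_i(S)=\tfrac12\,\E\Big|B_i(X_0)-\E\big[B_i(X_0)\mid X^i_t,X^S_t,\ t\le0\big]\Big|^2 .
\]
This decreases in $S$, and $\iota_i(N_i)=0$. For $S'\subseteq S$, the difference $\iota_i(S')-\iota_i(S)$ is the continuous-time transfer entropy rate from $S\setminus S'$ to $i$ given $S'$; compare \eqref{eq:ent}. The \emph{discovery time} of $(i,j)\in E$ is defined by
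\begin{equation}\label{eq:tau}
\frac1{\tau_{ij}}=\max_{S:\ j\in S\subseteq N_i}\ \min_{S'\subseteq S\setminus\{j\}}\ \frac{\iota_i(S')-\iota_i(S)}{|S\setminus S'|}.
\end{equation}
Thus $\tau_{ij}\le\tau$ when $j$ belongs to a group of parents in which every subgroup containing $j$ supplies, given the rest of the group, at least $\log d$ nats per member in time $\tau\log d$. We write $E(t)=\{(i,j)\in E:\tau_{ij}\le t\}$.

\section{Penalized estimation of the graph structure}\label{sec:edges}

A node whose parents are only partly known is not Markov given the known ones. The estimator therefore uses predictors with memory.

For each $s\ge0$, enumerate the polynomials with rational coefficients in the variables $\tanh(x^l_{-t})$, where $l\in\{0,\dots,s\}$ and $t\ge0$ is rational. Start with the zero polynomial, and let $\mathcal U_m$ consist of the first $m$ polynomials for each $s$. Each is a bounded Lipschitz function of finitely many lagged values.

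Let $S$ be a set of $s$ nodes other than $i$, listed in increasing order. For $t\in[t_a,t_{a+1})$, let $u^S_t$ be the value of $u$ on the path $(X^i,X^S)$ seen from time $t_a$, with the required times rounded down to the grid. Put $u^S_t=0$ while one of these times is negative. Define
\[
\ell_i(f)=\int_0^Tf_t\de X^i_t-\frac12\int_0^Tf_t^2\de t,\qquad \hat\ell_i(S)=\max_{u\in\mathcal U_m}\ell_i(u^S).
\]
Then $\hat\ell_i(S)$ is a maximized Euler quasi-likelihood, computed from the discrete sample. The estimator is
\begin{equation}\label{eq:est}
\hat N_i\in\arg\max_{|S|\le D}\big\{\hat\ell_i(S)-(1+\eta)|S|\log d\big\},\qquad \hat E=\{(i,j):j\in\hat N_i\}.
\end{equation}
The penalty is of extended BIC type \cite{ebic}. For fixed $D$ and $m$, the computation takes $O(nd^{D+1})$ operations.

Fix a function $\chi:\mathbb N\to\mathbb N$ and a sequence $R_d\to\infty$. Call a node $i$ \emph{$\chi$-sparse} if $|V_r(i)|\le\chi(r)$ for all $r$. Call it \emph{regular} if, in addition, $V_{R_d}(i)$ is a tree.

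\begin{theorem}\label{thm:upper}
Assume \ref{A1} and \ref{A2}.
\begin{enumerate}[label=(\roman*)]
\item Fix $\tau,\eta>0$, $D$ and $\chi$. For every sufficiently large fixed $m$,
\[
P\Big(\{j\in N_i:(1+2\eta)\tau_{ij}\le\tau\}\subseteq\hat N_i\subseteq N_i\Big)\to1,
\]
uniformly over networks and over regular nodes $i$ with $|N_i|\le D$.
\item Under \ref{G1}, there are deterministic sequences $\eta_d\to0$ and $D_d,m_d\to\infty$ such that, for every $\tau'<\tau$,
\[
\E|\hat E\setminus E|+\E|E(\tau')\setminus\hat E|=o(d).
\]
\end{enumerate}
\end{theorem}

The next theorem shows that the remaining edges cannot even be short-listed. A \emph{list} is a set $\mathcal L$ of ordered pairs, computed from $X_{[0,T]}$ with knowledge of the law of the network, such that $|\mathcal L|\le d^{1+\epsilon_d}$ for a deterministic sequence $\epsilon_d\to0$.

\begin{theorem}\label{thm:lower}
Assume \ref{A1}, \ref{G1} and \ref{G2}. For every list $\mathcal L$ and every $\tau'>\tau$,
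\[
\E\big|\mathcal L\cap(E\setminus E(\tau'))\big|=o(d).
\]
Moreover,
\begin{equation}\label{eq:MI}
\frac{I(G;X_{[0,T]})}{d\log d}=\frac1d\sum_{i=1}^d\E\min_{S\subseteq N_i}\big\{|S|+\tau\,\iota_i(S)\big\}+o(1).
\end{equation}
\end{theorem}

Call the network \emph{homogeneous} if each node independently draws a uniform set of $k\ge1$ parents, and the functions $b_{ii}$ and $b_{ij}$ do not depend on $i$, $j$ or $d$.

\begin{corollary}\label{cor:aon}
Consider a homogeneous network satisfying \ref{A1} and \ref{A2}. At the root $o$ of the $k$-ary tree of ancestors, $\iota_o(\emptyset)$ tends to a limit $\iota_*>0$ as the depth grows. Put $\tau_*=k/\iota_*$.

If $\tau>\tau_*$, the estimator of Theorem~\ref{thm:upper}(ii) satisfies $\E|\hat E\triangle E|=o(d)$. If $\tau<\tau_*$, every list satisfies $\E|\mathcal L\cap E|=o(d)$. Also $I(G;X_{[0,T]})/H(G)\to\min\{1,\tau/\tau_*\}$.
\end{corollary}

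\begin{remark}
In Corollary~\ref{cor:aon} the list may use the true coefficients, whereas \eqref{eq:est} does not. Knowing the drift therefore does not improve the constant.
\end{remark}

\subsection{Linear N-SDEs}

Let $B_i(x)=-\mu_ix^i+\sum_{j\in N_i}\beta_{ij}x^j$. At a regular node we may compute $\iota_i$ on the tree $V_{R_d}(i)$, with error $o(1)$ by Lemma~\ref{lem:dict}. On a tree the parents of a node are independent, so the spectral densities satisfy
\[
f_j(\omega)=\frac{1+\sum_{l\in N_j}\beta_{jl}^2f_l(\omega)}{\mu_j^2+\omega^2}.
\]
Given $X^S$, observing $X^i$ amounts to observing $\sum_{j\in N_i\setminus S}\beta_{ij}X^j$ in unit white noise. The causal filtering error for a Gaussian signal with spectral density $f$ is $\frac1{2\pi}\int\log(1+f)$ \cite{YJ}. Hence
\[
\iota_i(S)=\frac1{4\pi}\int_{\mathbb R}\log\Big(1+\sum_{j\in N_i\setminus S}\beta_{ij}^2f_j(\omega)\Big)\de\omega+o(1),\qquad S\subseteq N_i.
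\]
In the homogeneous case, with $0<k|\beta|<\mu$, the recursion converges to $f(\omega)=(\omega^2+\mu^2-k\beta^2)^{-1}$. This gives
\[
\iota_i(S)\to\tfrac12\Big(\sqrt{\mu^2-|S|\beta^2}-\sqrt{\mu^2-k\beta^2}\Big),\qquad
\tau_*=\frac{2\big(\mu+\sqrt{\mu^2-k\beta^2}\big)}{\beta^2}.
\]
The reciprocal of the pairwise transfer entropy rate is $2(\mu+\sqrt{\mu^2-\beta^2})/\beta^2$, which exceeds $\tau_*$ when $k\ge2$. So the parents are found jointly before any one of them alone has supplied $\log d$ nats.

\section{Exact recovery of the graph structure}\label{sec:exact}

We now ask for $\hat G=G$. In this section the network is homogeneous, with known coefficients
\[
b_{ii}=b_0,\qquad b_{ij}=\beta b,
\]
and the system starts from $X_0=0$. We assume that $b_0$ is $C^1$, with derivative between two negative constants. We assume that $b$ is $C^1$ and bounded, has bounded gradient, and is not a function of its first argument alone. Examples are $b(x,y)=\tanh y$ and $b(x,y)=\sin(y-x)$. Condition \ref{A1} holds for small $|\beta|$. Put
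\[
v=\tfrac12\E\big(b(\zeta,\zeta')-b(\zeta,\zeta'')\big)^2>0,
\]
where $\zeta,\zeta',\zeta''$ are independent draws from the invariant law of an uncoupled node.

The estimator $\hat G$ maximizes, for each $i$, the Euler quasi-likelihood of the drift $b_0(x^i)+\beta\sum_{j\in S}b(x^i,x^j)$ over sets $S$ of size $k$.

To describe the threshold, consider a network with two components. The first has a root $o$ with $k$ parents, each carrying a $k$-ary tree of ancestors of depth $L$. The second is one more such tree of depth $L$, with root $j$. The missing parents of the leaves are replaced by the constant $0$. Let $\omega_1$ and $\omega_2$ be the noises of the two components on $[0,L]$, and let $p$ be a parent of $o$. The log-likelihood ratio for replacing $p$ by $j$ is
\[
\xi_L=\int_0^L\delta_t\de W^o_t-\frac12\int_0^L\delta_t^2\de t,\qquad \delta_t=\beta\big(b(X^o_t,X^j_t)-b(X^o_t,X^p_t)\big).
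\]
For $\theta\in[0,1]$, define
\begin{equation}\label{eq:gal}
\begin{gathered}
e_L(\theta)=-\log\E\Big[\big(\E[e^{\xi_L/(1+\theta)}\mid\omega_1]\big)^\theta\Big],\\
\mathcal E(\theta)=\lim_{L\to\infty}\frac{e_L(\theta)}L,\qquad
\frac1\tex=\max_{0\le\theta\le1}\frac{\mathcal E(\theta)}{1+\theta}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:exact}
In this setting there is $\beta_0>0$, depending on $k$, $b_0$ and $b$, such that the following holds for every fixed $\beta$ with $0<|\beta|\le\beta_0$. The limit in \eqref{eq:gal} exists uniformly in $\theta$, and $0<\tex<\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\tau>\tex$, then $P(\hat G=G)\to1$.
\item If $\tau<\tex$, then $P(\tilde G=G)\to0$ for every estimator $\tilde G$ based on $X_{[0,T]}$.
\end{enumerate}
Furthermore, $\beta^2\tex\to8/v$ as $\beta\to0$.
\end{theorem}

\begin{remark}
Formula \eqref{eq:gal} is exact for each admissible $\beta$. The smallness condition ensures that the last errors to disappear are replacements of a single parent by an unrelated node.
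\end{remark}

\section{Conclusions}\label{sec:concl}

For diagonally dominant N-SDEs on the random digraphs considered here, transfer entropy rates determine when each edge can be found, and a penalized quasi-likelihood finds it at that time. For weak bounded interactions in homogeneous networks, a random coding exponent determines when the last error disappears.

The results are asymptotic, and the dictionary size $m$ comes from a compactness argument. They do not cover undirected graphs, which violate \ref{G1}. The exact recovery threshold for strong or unbounded interactions is not determined here.

\section{Proofs}\label{sec:proofs}

The letters $C$ and $c$ denote positive constants that depend only on $M$, $\rho$, $\tau$ and quantities declared fixed. The network is held fixed unless we average over it explicitly.

\subsection{Stability and entropy}

The \emph{truncation} of a network to a set $V$ replaces $x^l$ by $0$ for all $l\notin V$. It satisfies \ref{A1}. Let $\partial_V(l)$ be the length of the shortest directed path from $V^c$ to $l$.

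Suppose that two paths satisfy $\frac{\mathrm d}{\mathrm dt}(x^l-y^l)=B_l(x)-B_l(y)+e^l$, and put $z^j=|x^j-y^j|$. By \ref{A1},
\begin{equation}\label{eq:basic}
z^l_t\le e^{-\mu_l(t-s)}z^l_s+\int_s^te^{-\mu_l(t-t')}\Big(\sum_{j\in N_l}\kappa_{lj}z^j_{t'}+|e^l_{t'}|\Big)\de t' .
\end{equation}
For $q\ge2$, an integer $N\ge1$ and $h>0$, consider the shift-invariant norm
\[
\|Z\|=\sup_t\Big\|\Big(\frac1N\sum_{a=0}^{N-1}Z_{t+ah}^2\Big)^{1/2}\Big\|_{q}.
\]
If the processes are stationary, or vanish for $t\le0$, then \eqref{eq:basic} and Minkowski's inequality give
\begin{equation}\label{eq:contr}
\|z^l\|\le\rho\max_{j\in N_l}\|z^j\|+M\|e^l\|.
\end{equation}

We also need a transient version. Suppose that, for $t\ge0$, \eqref{eq:basic} holds with $e^l=0$ on $V\setminus U$, and that $z^l=0$ on $U$. Suppose also that $\|z^l_t\|_q\le K$ whenever $t=0$ or $l\notin V$. Then
\begin{equation}\label{eq:trans}
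\|z^l_t\|_q\le K\big(e^{-ct}+\rho^{\partial_V(l)}\big),\qquad c=(1-\rho)/M.
\end{equation}
Indeed, the right side is a supersolution of the positive Volterra system obtained by taking $L^q$ norms in \eqref{eq:basic}.

\begin{lemma}\label{lem:mom}
Let $X$ be the stationary solution, or the solution started from zero and extended by zero to negative times. Let $\tilde X$ be the corresponding solution of the truncation to $V$. With $K=1+\sqrt{q/(N\min\{h,1\})}$,
\[
\|X^l\|\le CK,\qquad \|X^l-\tilde X^l\|\le CK\rho^{\partial_V(l)}.
\]
\end{lemma}

\begin{proof}
Let $\de O^l=-O^l\de t+\de W^l$, with the same type of start. The covariance matrix of $(O^l_{t+ah})_a$ has bounded diagonal and operator norm at most $C/\min\{h,1\}$. Gaussian concentration gives $\|O^l\|\le CK$. Apply \eqref{eq:contr} to $X$ and $O$, with $e^l=B_l(O)+O^l$, and maximize over $l$. This proves the first bound. For the second, iterate \eqref{eq:contr} for $X$ and $\tilde X$ inside $V$.
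\end{proof}

We use the following classical identity \cite{Duncan,KZZ,Follmer}. Let $W$ be a Brownian motion in a filtration $(\mathcal G_t)$, let $w$ be adapted with $\E\int|w_t|^2\de t<\infty$, and put $Y=W+\int_0^\cdot w_t\de t$. For any $\sigma$-field $\mathcal A\subseteq\mathcal G_0$,
\begin{equation}\label{eq:ent}
\E\,\KL\big(\mathrm{Law}(Y\mid\mathcal A)\,\big\|\,\text{Wiener}\big)
=\frac12\int\E\big|\E[w_t\mid\mathcal A,Y_{[0,t]}]\big|^2\de t\le\frac12\int\E|w_t|^2\de t.
\end{equation}
Subtracting this identity for two nested choices of $\mathcal A$ gives a conditional mutual information. By data processing, adding a drift $w$ to the equations of a network moves the law of the solution by at most $\frac12\int\E|w_t|^2\de t$ in relative entropy.

\subsection{Prediction from a few nodes}

Write $\mm(\mathcal A)=\E|B_i(X_0)-\E[B_i(X_0)\mid\mathcal A]|^2$. For $U=A\cup\{i\}$ and an integer $r\ge1$, define the filtration
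\begin{equation}\label{eq:H}
\mathcal H_t=\mathcal F_{t-r}\vee\sigma(X^U_s:s\le t)\vee\sigma(W^l:l\notin V_r(U)).
\end{equation}
The next lemma says that the remote past and the remote noise are of little use for prediction, whatever the size of the network.

\begin{lemma}\label{lem:forget}
$\mm(\mathcal H_0)\le2\iota_i(A)\le\mm(X^U_{[-r,0]})\le\mm(\mathcal H_0)+C|U|/r$.
\end{lemma}

\begin{proof}
Only the last inequality needs proof. Let $V=V_r(U)$ and $\mathcal A=\mathcal F_0\vee\sigma(W^l:l\notin V)$. On $[0,r]$ define $Y$ as follows. Put $Y^U=X^U$, and $Y^l=0$ outside $V$. For $l\in V\setminus U$, let $\de Y^l=B_l(Y)\de t+\de W^l$ with $Y^l_0=0$.

Then $Y$ solves the truncated network, started from $(X^U_0,0)$, with the added drift $B_l(X)-B_l(Y)$ at the nodes $l\in U$. By \eqref{eq:trans}, each of these drifts has $L^2$ norm at most $C(e^{-ct}+\rho^r)$. Without them, the law of $Y^U$ given $\mathcal A$ would depend on $X^U_0$ only. Hence
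\[
I(\mathcal A;X^U_{[0,r]}\mid X^U_0)\le C|U|(1+r\rho^{2r})\le C|U|.
\]
By \eqref{eq:ent} and stationarity, keeping only the $i$th coordinate, the left side is at least
\[
\frac12\int_0^r\Big\{\mm(X^U_{[-t,0]})-\mm\big(\mathcal F_{-t},X^U_{[-t,0]},(W^l)_{l\notin V}\big)\Big\}\de t .
\]
As $t$ grows, the first $\sigma$-field increases and the second decreases. So the integrand is smallest at $t=r$, which proves the claim.
\end{proof}

For a predictor $u$, put $\mathcal R(u,A)=\frac12\E|B_i(X_0)-u(X^i,X^A)|^2$.

\begin{lemma}\label{lem:dict}
Fix $\chi$, $r_0$ and $\epsilon>0$. There is $m$ such that, for every $\chi$-sparse node $i$ of a network satisfying \ref{A1} and every $A\subseteq V_{r_0}(i)\setminus\{i\}$,
\[
\min_{u\in\mathcal U_m}\mathcal R(u,A)\le\iota_i(A)+\epsilon .
\]
Moreover, truncation to $V_R(i)$ changes $\iota_i(A)$ by an amount that tends to zero as $R\to\infty$, uniformly over these networks and sets.
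\end{lemma}

\begin{proof}
Suppose that the first claim fails, and take a counterexample for each $m$. Pass to a subsequence and relabel the nodes. We may then assume that the ordered set $A$ and each ball $V_r(i)$, with its edges, are eventually constant. By Arzel\`a--Ascoli, we may also assume that each drift $B_l$ converges locally uniformly. Put $U=A\cup\{i\}$ and $U^+=U\cup N_i$, and fix an integer $L$.

\textit{Step 1. The laws of $X^{U^+}_{[0,L]}$ are Cauchy in total variation.}
Let $\delta>0$ and let $V=V_r(i)$ with $r$ large. Take two late members $X$ and $X'$ of the sequence, driven by the same noise on $V$. The drifts have uniformly linear growth, and fourth moments are bounded. So $\|B_l(X'_0)-B'_l(X'_0)\|_2\le\delta$ for $l\in V$. Iterating \eqref{eq:contr} gives $\|X^l_t-X'^l_t\|_2\le C\delta$ on $V_1(U^+)$, once $r$ is large enough.

Define $Y$ on $[-1,L]$ by $Y_{-1}=X'_{-1}$ and
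\[
Y^l_t=X^l_t+\max\{-t,0\}\,(X'^l_{-1}-X^l_{-1}),\qquad l\in U^+,
\]
with the other coordinates following the primed equations. Apply \eqref{eq:trans} to $Y$ and $X'$ on the complement of $U^+$. This gives $\|Y^l_t-X'^l_t\|_2\le C\delta$ for all $l$.

So $Y$ solves the primed network with an added drift that is supported on $U^+$ and has $L^2$ norm at most $C\delta$. Its law is within $C(L+1)\delta^2$ of that of $X'$ in relative entropy. Since $Y^{U^+}=X^{U^+}$ on $[0,L]$, Pinsker's inequality completes the step.

\textit{Step 2.} Shift time, and let $P_\infty$ be the limit law of $X^{U^+}_{[-L,0]}$. Let $\mm_\infty$ be the least error in predicting the limit drift from $X^U_{[-L,0]}$ under $P_\infty$. Then
\[
\mm_\infty\le\liminf\mm(X^U_{[-L,0]}).
\]
To see this, clip the drift and its optimal predictor at a level $K$, which does not increase their distance. Use total variation convergence, and then let $K\to\infty$.

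Our polynomials with lags in $[0,L]$ are dense among the square-integrable functions of $X^U_{[-L,0]}$. Choose one, $u$, whose squared error under $P_\infty$ is at most $\mm_\infty+\epsilon/2$. By uniform integrability and Lemma~\ref{lem:forget}, eventually
\[
2\mathcal R(u,A)\le2\iota_i(A)+C|U|/L+\epsilon .
\]
For large $L$ this is a contradiction.

For the second claim, apply the first both to the network and to its truncation. By Lemma~\ref{lem:mom}, the two values of $\mathcal R(u,A)$ differ by at most $C_m\rho^{R-r_0}$ for $u\in\mathcal U_m$.
\end{proof}

From now on $B_t=B_i(X_t)$ and $\ell_i^*=\ell_i(B)$. For adapted $f$ and $g$,
\begin{equation}\label{eq:diff}
\ell_i(f)-\ell_i(g)=\int_0^T(f-g)\de W^i+\int_0^T(f-g)\Big(B-\frac{f+g}2\Big)\de t.
\end{equation}

\begin{lemma}\label{lem:lln}
For a fixed predictor $u$, uniformly over networks, nodes and sets $A$,
\[
\frac12\int_0^T(B-u^A)^2\de t=T\mathcal R(u,A)+o(T),\qquad
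\ell_i(u^A)=\ell_i^*-T\mathcal R(u,A)+o(T)
\]
in $L^1$.
\end{lemma}

\begin{proof}
We have $\|X^l_t-X^l_s\|_4\le C|t-s|^{1/2}$. So the rounding and the initial stretch change the integral by $O(T\sqrt\Delta+1)$ in $L^1$.

Without them, the integrand is a stationary process $\varphi_t$. Restart the network from zero at time $t-s$. By \eqref{eq:trans} with $q=4$, this changes $\varphi_t$ by $O(e^{-cs})$ in $L^2$, and the result is independent of $\mathcal F_{t-s}$. The covariances of $\varphi$ therefore decay exponentially, which proves the first claim.

The second follows from \eqref{eq:diff} with $g=B$, because the stochastic integral has variance $O(T)$.
\end{proof}

\subsection{Properties of the transfer entropy}

\begin{lemma}\label{lem:strict}
Assume \ref{A1} and \ref{A2}. Let $i$ be $\chi$-sparse, let $p\in N_i\setminus A$, and put $A^+=(A\cup\{p\}\cup N_p)\setminus\{i\}$. Then $\iota_i(A)-\iota_i(A^+)\ge c_0$, where $c_0>0$ depends only on $M$, $\rho$, $\underline c$ and $\chi$.
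\end{lemma}

\begin{proof}
For $h\in(0,1)$, let $Z=W_0-W_{-h}$ and $\phi=\partial_2b_{ip}(X^i_{-h},X^p_{-h})$. Each coordinate of $X_0-X_{-h}-Z$ is $O(h)$ in $L^2$. Gaussian integration by parts and \ref{A2} give
\begin{equation}\label{eq:ibp}
\E[\phi Z^pB_0]=h\,\E\phi^2+O(h^{3/2}),\qquad \E\phi^2\ge c .
\end{equation}

Next, the other nodes reveal little about $Z^p$. On $[-h,0]$ they solve the system in which $x^p$ is frozen at $X^p_{-h}$, with an added drift at the children of $p$. This drift has $L^2$ norm $O(\sqrt h)$, and there are at most $\chi(2)$ children. Applying \eqref{eq:ent} conditionally on $\mathcal F_{-h}$ and $W^p$ yields
\[
I\big(W^p;(X^l_{[-h,0]})_{l\ne p}\mid\mathcal F_{-h}\big)\le Ch^2 .
\]
A law with mean $x$ has relative entropy at least $x^2/(2h)$ with respect to $\mathcal N(0,h)$. With $\mathcal A=\mathcal F_{-h}\vee\sigma(X^l_{[-h,0]}:l\ne p)$, it follows that $\|\E[Z^p\mid\mathcal A]\|_2\le Ch^{3/2}$.

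Let $\hat B$ and $\hat B^+$ be the optimal predictors in the definitions of $\iota_i(A)$ and $\iota_i(A^+)$. Both $\hat B$ and $\phi$ are $\mathcal A$-measurable, so $\E[\phi Z^p\hat B]=O(h^{3/2})$. The variable $\phi Z^p$ is a function of the past of $(X^i,X^{A^+})$, so $\E[\phi Z^p\hat B^+]$ equals the left side of \eqref{eq:ibp}. Since $\|\phi Z^p\|_2\le M\sqrt h$, Cauchy--Schwarz gives, for a small fixed $h$,
\[
2\big(\iota_i(A)-\iota_i(A^+)\big)=\|\hat B^+-\hat B\|_2^2\ge ch. \qedhere
\]
\end{proof}

Removing $i$ from a tree splits it into branches. For a set $A$ in the tree, let $\pi A$ be the set of parents of $i$ whose branch meets $A$. Then $A\cap N_i\subseteq\pi A\subseteq N_i$ and $|\pi A|\le|A|$.

\begin{lemma}\label{lem:tree}
Assume \ref{A1} and fix $r_0$. Uniformly over regular nodes,
\begin{align}
\iota_i(A)&\ge\iota_i(\pi A)-o(1), && A\subseteq V_{r_0}(i)\setminus\{i\},\label{eq:dpi}\\
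\iota_i(S')-\iota_i(S\cup S')&\ge\iota_i(S\cap S')-\iota_i(S)-o(1), && S,S'\subseteq N_i.\label{eq:super}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dict}, it suffices to prove both inequalities without error terms on a finite tree. There the branches of the parents evolve autonomously, independently of each other and of $W^i$. The branches of the children are driven by $X^i$ and by their own noise.

Let $S=\pi A$. Let $\omega$ be the noise of all branches except those of $N_i\setminus S$. The past of $X^A$ is a function of $\omega$ and the past of $X^i$, while $X^S$ is a function of $\omega$. The pair formed by $B_0$ and the past of $X^i$ is a function of the past of $X^S$ and of noise independent of $\omega$. Hence, given the past of $(X^i,X^S)$, the variable $B_0$ is independent of $\omega$. This proves \eqref{eq:dpi}.

Now let $S\subseteq N_i$ and $p\in N_i\setminus S$, and consider paths on $[0,t]$. Given $\mathcal F_0$ the parents are independent, so
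\[
I(X^p;X^i\mid X^S,\mathcal F_0)=I(X^p;X^i,X^S\mid\mathcal F_0).
\]
The right side increases with $S$. Compute the left side by \eqref{eq:ent}. By the independence just used, the future of the observed parents does not affect the filter of $B$. By Lemma~\ref{lem:forget}, the effect of $\mathcal F_0$ on the filtering error vanishes as time grows. The left side therefore equals $t\{\iota_i(S)-\iota_i(S\cup\{p\})\}+o(t)$.

So $\iota_i(S)-\iota_i(S\cup\{p\})$ increases with $S$. Adding the elements of $S\setminus S'$ one at a time gives \eqref{eq:super}.
\end{proof}

\subsection{A bound for all candidate sets}

The next result says that each remote node in a candidate set adds at most $\log d$ to the quasi-likelihood, to leading order.

\begin{proposition}\label{prop:key}
Assume \ref{A1}, and fix $\chi$, $D$, $m$ and $\epsilon>0$. There is $r_*$ with the following property. For each $\chi$-sparse node $i$ there is a deterministic map $S\mapsto S^\circ$, defined for $|S|\le D$, with
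\[
S\cap N_i\subseteq S^\circ\subseteq S\cap V_{r_*}(i),
\]
such that, with probability at least $1-\epsilon-o(1)$,
\begin{equation}\label{eq:key}
\sum_{S:\,S^\circ=A}d^{-|S\setminus A|}e^{\hat\ell_i(S)}\le\exp\{\ell_i^*-T\iota_i(A)+\epsilon T\}\qquad\text{for all }A.
\end{equation}
The $o(1)$ term is uniform over networks and $\chi$-sparse nodes.
\end{proposition}

\begin{proof}
\textit{Step 1. One scale.}
Fix $r_0$, $\epsilon'>0$ and a set $A\subseteq V_{r_0}(i)\setminus\{i\}$ with $|A|\le D$. Let $J$ range over the sets of at most $D-|A|$ nodes outside $V_{r_0+2r}(i)$. We show that, for a large fixed $r$, with probability at least $1-\epsilon'-o(1)$,
\begin{equation}\label{eq:one}
\sum_Jd^{-|J|}e^{\hat\ell_i(A\cup J)}\le\exp\{\ell_i^*-T\iota_i(A)+\epsilon T/2\}.
\end{equation}
In this step the constants do not depend on $r$. Let $U=A\cup\{i\}$ and $\bar B_t=\E[B_t\mid\mathcal H_t]$, with $\mathcal H_t$ as in \eqref{eq:H}.

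(a) By Lemma~\ref{lem:dict}, there is $u_*$ with $\mathcal R(u_*,A)\le\iota_i(A)+1/r$. It comes from a finite family that does not depend on $d$, and it need not belong to $\mathcal U_m$. Orthogonality and Lemma~\ref{lem:forget} give $\E|u_*(X^i,X^A)-\bar B_0|^2\le C/r$. By \eqref{eq:diff} and Lemma~\ref{lem:lln},
\begin{equation}\label{eq:a}
\E\big|\ell_i(\bar B)-\ell_i^*+T\iota_i(A)\big|\le CT/\sqrt r+o(T).
\end{equation}

(b) For each node $j$, let $\tilde X^j$ be the $j$th coordinate of the stationary truncation to $V_r(j)$. For $j\in J$, the ball $V_r(j)$ is disjoint from $V_r(U)$, so $\tilde X^j$ is $\mathcal H$-adapted. Let $\tilde u^J$ be $u^{A\cup J}$ with $X^j$ replaced by $\tilde X^j$ for $j\in J$.

The innovation $\bar W=X^i-X^i_0-\int_0^\cdot\bar B_t\de t$ is an $\mathcal H$-Brownian motion, and
\[
\ell_i(\tilde u^J)-\ell_i(\bar B)=\int_0^T(\tilde u^J-\bar B)\de\bar W-\frac12\int_0^T(\tilde u^J-\bar B)^2\de t.
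\]
The exponential of this has mean at most one. Since $\sum_Jd^{-|J|}\le e$,
\begin{equation}\label{eq:b}
\E\sum_J\sum_{u\in\mathcal U_m}d^{-|J|}e^{\ell_i(\tilde u^J)-\ell_i(\bar B)}\le em .
\end{equation}

(c) Apply Lemma~\ref{lem:mom} on the sampling grid with $q=2\log d$. Markov's inequality and a union bound give
\[
\max_j\ \Delta\sum_{a<n}|X^j_{t_a}-\tilde X^j_{t_a}|^2\le C\rho^{2r}T
\]
with probability at least $1-1/d$. On this event $\int_0^T(u^{A\cup J}-\tilde u^J)^2\de t\le C\rho^{2r}T$ for all $u$ and $J$.

A continuous local martingale $Y$ started at zero satisfies $P(Y_T\ge x,\langle Y\rangle_T\le y)\le e^{-x^2/(2y)}$. There are $O(d^D)$ pairs $(u,J)$, and $T$ is of order $\log d$. So, with probability tending to one, all the integrals $\int(u^{A\cup J}-\tilde u^J)\de W^i$ are at most $C\rho^rT$. Also $\int_0^TB^2\de t\le CT$ with probability tending to one, by Lemma~\ref{lem:lln} with $u=0$. By \eqref{eq:diff} and Cauchy--Schwarz,
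\begin{equation}\label{eq:c}
\max_{u,J}\big\{\ell_i(u^{A\cup J})-\ell_i(\tilde u^J)\big\}\le C\rho^rT
\end{equation}
with probability tending to one. Combining \eqref{eq:c} with Markov's inequality in \eqref{eq:a} and \eqref{eq:b} proves \eqref{eq:one}.

\textit{Step 2. All scales.}
Put $r_0=1$. For $a=0,\dots,D$, apply Step 1 with radius $r_a$ and $\epsilon'=\epsilon2^{-\chi(r_a)}/(D+1)$, and set $r_{a+1}=r_a+2r$. Then \eqref{eq:one} holds at all these scales and for all the corresponding sets $A$, with probability at least $1-\epsilon-o(1)$.

A set $S$ with at most $D$ elements misses one of the $D+1$ annuli $V_{r_{a+1}}(i)\setminus V_{r_a}(i)$. Take the first such $a$ and put $S^\circ=S\cap V_{r_a}(i)$. Summing \eqref{eq:one} over $a$ gives \eqref{eq:key}, with $r_*=r_D$.
\end{proof}

\subsection{Recovery of individual edges}

Under \ref{G1}, we can choose $R_d\to\infty$ so that the expected fraction of nodes whose $R_d$-ball is not a tree tends to zero. Given $\epsilon>0$, Markov's inequality provides $\chi$ such that the expected fraction of nodes with $|V_r(i)|>\chi(r)$ is at most $\epsilon2^{-r}$. The expected fraction of irregular nodes is then at most $\epsilon+o(1)$.

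\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Put
\[
\Psi(A)=\iota_i(A)+\frac{1+\eta}\tau|A|,\qquad \Psi_*=\min_{S\subseteq N_i}\Psi(S),\qquad \gamma=\min\{\eta/\tau,c_0\}.
\]
Take $m$ so large that Lemma~\ref{lem:dict} holds with $r_0=1$ and accuracy $\gamma/4$. By Lemma~\ref{lem:lln}, the maximum in \eqref{eq:est} is at least $\ell_i^*-T(\Psi_*+\gamma/4)-o_P(T)$.

Apply Proposition~\ref{prop:key} with any $\epsilon\le\gamma/4$, and let $A=\hat N_i^\circ$. With probability at least $1-\epsilon-o(1)$,
\begin{equation}\label{eq:near}
\Psi(A)+\frac\eta\tau|\hat N_i\setminus A|\le\Psi_*+\frac{3\gamma}4 .
\end{equation}
We work on this event, with $d$ large. By \eqref{eq:dpi}, $\Psi(A)\ge\Psi(\pi A)-o(1)\ge\Psi_*-o(1)$. Hence $\hat N_i=A$.

Suppose that $A\not\subseteq N_i$. If $\pi A\subseteq A$, then $|\pi A|<|A|$, so $\Psi(A)\ge\Psi_*+\gamma-o(1)$. Otherwise there is $p\in\pi A\setminus A$. The set $A^+$ of Lemma~\ref{lem:strict} then satisfies $\pi A^+=\pi A$. That lemma and \eqref{eq:dpi} give $\iota_i(A)\ge\iota_i(\pi A)+c_0-o(1)$. Both cases contradict \eqref{eq:near}, so $\hat N_i\subseteq N_i$.

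Finally, suppose that $j\in N_i\setminus A$ and $(1+2\eta)\tau_{ij}\le\tau$. Let $S$ attain the maximum in \eqref{eq:tau}. By \eqref{eq:super},
\[
\iota_i(A)-\iota_i(A\cup S)\ge\iota_i(A\cap S)-\iota_i(S)-o(1)\ge\frac{1+2\eta}\tau|S\setminus A|-o(1).
\]
Thus $\Psi(A)\ge\Psi(A\cup S)+\eta/\tau-o(1)$, which again contradicts \eqref{eq:near}. As $\epsilon$ was arbitrary, (i) follows.

(ii) Node $i$ causes at most $D+|N_i|$ errors. By \ref{G1}, the nodes with $|N_i|>D$ cause at most $Cd/D$ errors in expectation. Choose $\chi$ so that the expected fraction of irregular nodes is at most $D^{-2}+o(1)$. Apply (i) with $\eta=1/D$ and a large $m\ge D$. For each fixed $D$, the expected number of false edges and of missed edges of $E(\tau/(1+2\eta))$ is at most $Cd/D+o(d)$. Now let $D=D_d$ grow slowly enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The idea is that a list containing many edges before their discovery time would allow $G$ to be encoded below its entropy. Write $X$ for $X_{[0,T]}$. For $F\subseteq N_i$, put
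\[
\Phi_i(F)=\min_{F\subseteq S\subseteq N_i}\{|S|+\tau\iota_i(S)\}\in[0,|N_i|].
\]
Fix $\epsilon>0$ and choose $\chi$ as above. Put $D=\chi(1)$, and take $m$ from Lemma~\ref{lem:dict} with $r_0=1$.

\textit{Step 1. An upper bound on $I(G;X)$.}
For a regular node, let $S_i$ attain $\Phi_i(\emptyset)$, and choose $u_i\in\mathcal U_m$ with $\mathcal R(u_i,S_i)\le\iota_i(S_i)+\epsilon$. For the other nodes, put $S_i=\emptyset$ and $u_i=0$. Let $Z=(S_i,u_i)_{i\le d}$. Since $\sum_Sd^{-|S|}\le e$,
\[
H(Z)\le\E\sum_i|S_i|\log d+d\log(em).
\]
Let $Q_Z$ be the law of the process with standard Gaussian initial state and drifts $u_i^{S_i}$. The identity
\[
X_0=W_0-W_{-1}+X_{-1}+\int_{-1}^0(B_l(X_t))_{l\le d}\de t
\]
and \eqref{eq:ent} show that the stationary law has relative entropy at most $Cd$ with respect to the standard Gaussian. Now $I(G;X)$ is at most $H(Z)$ plus the expected relative entropy of the law of $X$, given the network, with respect to $Q_Z$. Girsanov's theorem and Lemma~\ref{lem:lln} give
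\begin{equation}\label{eq:Iup}
I(G;X)\le\Big(\E\sum_i\Phi_i(\emptyset)+C\epsilon d+o(d)\Big)\log d .
\end{equation}

\textit{Step 2. An upper bound on $H(G\mid X)$.}
If some edge $(i,j)$ lies in $\mathcal L\cap(E\setminus E(\tau'))$, choose one and put $F_i=\{j\}$. Otherwise put $F_i=\emptyset$. Given $X$, the number of possible values of $F_i$ is at most one more than the size of row $i$ of $\mathcal L$. By concavity,
\[
\sum_iH(F_i\mid X)\le d\log(1+d^{\epsilon_d})=o(d\log d).
\]
Define a sub-probability on sets $S\subseteq[d]\setminus\{i\}$ by
\[
Q_i(S\mid X,F)=\frac{d^{-|S|}e^{\hat\ell_i(S)}\mathbf 1\{F\subseteq S,\ |S|\le D\}}{2\,\Sigma_i(F)}+\frac{d^{-|S|}}{2e},
\]
where $\Sigma_i(F)$ is the sum of the first numerator over $S$. We always have $-\log Q_i(N_i\mid X,F_i)\le|N_i|\log d+2$.

Call $i$ good if it is regular, \eqref{eq:key} holds, and $\hat\ell_i(N_i)\ge\ell_i^*-2\epsilon T$. Since $\iota_i(N_i)=0$, Lemma~\ref{lem:lln} shows that the expected fraction of other nodes is at most $2\epsilon+o(1)$.

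Let $i$ be good, and let $F\subseteq N_i$ and $S\supseteq F$. Then $A=S^\circ$ satisfies $\pi A\supseteq F$. By \eqref{eq:dpi}, $|A|+\tau\iota_i(A)\ge\Phi_i(F)-o(1)$. There are boundedly many such $A$, so \eqref{eq:key} gives
\[
\log\Sigma_i(F)\le\ell_i^*-\Phi_i(F)\log d+2\epsilon T
\]
for large $d$, simultaneously for all $F\subseteq N_i$. Therefore
\[
-\log Q_i(N_i\mid X,F_i)\le\big(|N_i|-\Phi_i(F_i)\big)\log d+4\epsilon T+1 .
\]
We now use $H(N_i\mid X)\le H(F_i\mid X)-\E\log Q_i(N_i\mid X,F_i)$ and sum over $i$. For the nodes that are not good, we use Cauchy--Schwarz and \ref{G1}. This yields
\begin{equation}\label{eq:Hup}
H(G\mid X)\le\Big(\E|E|-\E\sum_i\Phi_i(F_i)+C\sqrt\epsilon\,d+o(d)\Big)\log d .
\end{equation}

\textit{Step 3.} Add \eqref{eq:Iup} and \eqref{eq:Hup}, compare with \ref{G2}, and let $\epsilon\to0$. Since $\Phi_i(F_i)\ge\Phi_i(\emptyset)$, we obtain
\[
\E\sum_i\big(\Phi_i(F_i)-\Phi_i(\emptyset)\big)=o(d).
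\]
Suppose that $F_i=\{j\}$, so that $\tau_{ij}>\tau'$. By \eqref{eq:tau}, every $S\subseteq N_i$ containing $j$ has a subset $S'$ not containing $j$ with $\iota_i(S')-\iota_i(S)\le|S\setminus S'|/\tau'$. Hence $\Phi_i(F_i)-\Phi_i(\emptyset)\ge1-\tau/\tau'$.

So the expected number of nodes with $F_i\neq\emptyset$ is $o(d)$. By Cauchy--Schwarz and \ref{G1}, the expected number of edges into these nodes is $o(d)$ as well. This proves the first claim.

Finally, take $\mathcal L=\emptyset$. Then \eqref{eq:Hup} and \ref{G2} give the lower bound that matches \eqref{eq:Iup}, which proves \eqref{eq:MI}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aon}]
For $S\subseteq N_i$, the number $\iota_i(S)$ depends only on the ancestors of $i$. A $k$-ary tree is a truncation of any deeper one. So, by Lemma~\ref{lem:dict} and symmetry, $\iota_o(S)$ has a limit $g(|S|)$ as the depth grows. The same lemma gives $\iota_i(S)\to g(|S|)$ uniformly over regular nodes.

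We have $g(k)=0$, and $g(0)=\iota_*>0$ by Lemma~\ref{lem:strict}. By \eqref{eq:super}, $g$ is concave. In the limit, the minimum in \eqref{eq:tau} is therefore attained at $S'=\emptyset$ and the maximum at $S=N_i$. Thus $\tau_{ij}\to\tau_*$. Concavity also gives $\min_s\{s+\tau g(s)\}=\min\{\tau\iota_*,k\}$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}, with $H(G)\sim kd\log d$.
\end{proof}

\subsection{Exact recovery}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Constants may depend on $k$, $b_0$ and $b$, and are uniform over small $|\beta|$. For a set $S\ne N_i$ of size $k$, put $s=|S\setminus N_i|$ and
\[
\delta_t=\beta\sum_{j\in S}b(X^i_t,X^j_t)-\beta\sum_{j\in N_i}b(X^i_t,X^j_t),\qquad
\Lambda_{i,S}=\int_0^T\delta\de W^i-\frac12\int_0^T\delta^2\de t .
\]
Since $X_0=0$, this is the exact log-likelihood ratio for replacing $N_i$ by $S$. Let $\hat\Lambda_{i,S}$ be its Euler version.

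Call $(i,S)$ \emph{generic} if $S$ replaces one parent $p$ by a node $j$, and if $i$ with $L+2$ generations of ancestors and $j$ with $L+1$ generations form two disjoint $k$-ary trees. For such a pair, truncate to the two-component network of Section~\ref{sec:exact}, and restart it from zero at the times $0,L,2L,\dots$. Denote the result by $\tilde X$. The $\lfloor T/L\rfloor$ complete blocks give independent copies of $\xi_L$. Let $\tilde\Lambda_{i,S}$ be their sum.

\textit{Step 1. Approximation.} We claim that, for every $K\ge1$ and $T\ge L$,
\begin{equation}\label{eq:approx}
\log\E e^{K|\Lambda-\tilde\Lambda|}\le C_K\big(T/\sqrt L+L\big),\qquad
\log\E e^{K|\Lambda-\hat\Lambda|}\le C_K\big(T\sqrt\Delta+1\big).
\end{equation}
Let $F_l$ be the integral of $|X^l-\tilde X^l|$ over the complete blocks. Integrating \eqref{eq:basic} on each block gives, inside the two trees,
\[
F_l\le M\sum_{a<\lfloor T/L\rfloor}|X^l_{aL}|+\sum_{l'\in N_l}\frac{\kappa_{ll'}}{\mu_l}F_{l'} .
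\]
By Lemma~\ref{lem:mom}, the first term has $L^q$ norm at most $CL^{-1/2}(T+\sqrt{qT})$. Outside the trees, $\|F_l\|_q\le C(T+\sqrt{qT})$. Iteration gives
\[
\|F_l\|_q\le CL^{-1/2}(T+\sqrt{qT}),\qquad l\in\{i,p,j\},\quad q\ge2 .
\]
Hence $\log\E e^{KF_l}\le C_K(1+T/\sqrt L)$.

Let $\tilde\delta$ be the restarted version of $\delta$, set to zero on the incomplete block. Since $b$ is bounded and Lipschitz, both $\int(\delta-\tilde\delta)^2\de t$ and $\int|\delta^2-\tilde\delta^2|\de t$ are at most $C(F_i+F_p+F_j+L)$. A continuous martingale $Y$ started at zero satisfies $\E e^{|Y_T|}\le2(\E e^{2\langle Y\rangle_T})^{1/2}$. Together with Cauchy--Schwarz, this gives the first bound in \eqref{eq:approx}.

The second bound follows in the same way from \eqref{eq:diff} and the estimate
\[
\Big\|\int_0^T|X^l_t-X^l_{\Delta\lfloor t/\Delta\rfloor}|\de t\Big\|_q\le C\sqrt\Delta\,(T+\sqrt{qT}),
\]
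which comes from Lemma~\ref{lem:mom} for the drift and Gaussian concentration for the noise.

Given $\epsilon>0$, choose first $K$ and then $L$ large. Markov's inequality and a union bound show that, with probability tending to one,
\begin{equation}\label{eq:unif}
\max_{i,S}|\Lambda_{i,S}-\hat\Lambda_{i,S}|\le\epsilon T,\qquad
\max_{(i,S)\ \mathrm{generic}}|\Lambda_{i,S}-\tilde\Lambda_{i,S}|\le\epsilon T .
\end{equation}

\textit{Step 2. Existence of $\mathcal E$.}
Apply \eqref{eq:approx} to the two-component network of depth $L'>L$, with $T=L'$, so that $\Lambda=\xi_{L'}$. The functional
\[
\psi(Y)=\log\E\big[(\E[e^{Y/(1+\theta)}\mid\omega_1])^\theta\big]
\]
is convex by H\"older's inequality, and $|\psi(Y)|\le\log\E e^{|Y|}$. Both $\log\E e^{2|\Lambda|}$ and $\log\E e^{2|\tilde\Lambda|}$ are at most $CT$. Write
\[
\Lambda=\Big(1-\frac1K\Big)\tilde\Lambda+\frac1K\big(\tilde\Lambda+K(\Lambda-\tilde\Lambda)\big),
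\]
and do the same with the roles exchanged. Convexity gives
\[
\big|e_{L'}(\theta)-\lfloor L'/L\rfloor e_L(\theta)\big|=|\psi(\Lambda)-\psi(\tilde\Lambda)|\le CL'/K+C_K\big(L'/\sqrt L+L\big).
\]
Divide by $L'$, and let $L'$, $L$ and $K$ tend to infinity in this order. This shows that $e_L/L$ converges uniformly on $[0,1]$.

\textit{Step 3. Estimates for small $\beta$.}
Inequality \eqref{eq:contr} also holds pathwise for the $L^2(\mathrm dt)$ norm. So each path $X^l\in L^2(\mathrm dt)$ is a $C$-Lipschitz function of the noise in the Cameron--Martin norm. Consequently, the integral over $[0,T]$ of a Lipschitz function of boundedly many nodes is sub-Gaussian, with variance proxy $CT$.

Let $\bar P$ be the law under which $W^i$ has drift $\delta/2$. By Girsanov's theorem,
\[
\E e^{\Lambda_{i,S}/2}=\bar\E\exp\Big(-\frac18\int_0^T\delta^2\de t\Big).
\]
Under $\bar P$, every node has drift $b_0+O(|\beta|)$. The nodes therefore stay within $C|\beta|$ of independent uncoupled nodes, pathwise. For uncoupled nodes, $\beta^{-2}\int_0^T\delta^2\de t$ has mean $2svT+O(1)$ and is sub-Gaussian as above. So, for every graph,
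\begin{equation}\label{eq:bhat}
\E e^{\Lambda_{i,S}/2}\le C\exp\{-s\beta^2(v/4-C|\beta|)T\}.
\end{equation}
The same bound on the two-component network gives $1/\tex\ge\mathcal E(1)/2\ge\beta^2(v/8-C|\beta|)$.

For the reverse bound, work on the two-component network. For a law $\nu$ of $(\omega_1,\omega_2)$, let $\KL(\nu)$, $\KL(\nu_1)$ and $\KL(\nu_2)$ be the relative entropies of $\nu$ and of its marginals with respect to Wiener measure. If $\E_\nu\xi_L=0$, two applications of the Gibbs variational inequality give
\[
e_L(\theta)\le(1-\theta)\KL(\nu_1)+\theta\KL(\nu)\le(1+\theta)\max\{\KL(\nu_1),\KL(\nu)/2\}.
\]
Take $\nu=\bar P$. Then $\E_\nu\xi_L=0$, and $\KL(\nu)=\frac14\beta^2L\,(v+O(|\beta|+1/L))$.

To bound $\KL(\nu_1)$, put $\bar b_t(x)=\E\,b(x,X^j_t)$ and
\[
h_t=\E_\nu[b(X^o_t,X^j_t)\mid\omega_1\text{ up to time }t]-\bar b_t(X^o_t).
\]
Under Wiener measure and given $\omega_1$, the variable
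\[
Y=\int_0^Lh_t\big(b(X^o_t,X^j_t)-\bar b_t(X^o_t)\big)\de t
\]
is centered and sub-Gaussian with variance proxy $CL$. The variational inequality gives
\[
\int_0^L\E_\nu h_t^2\de t=\E_\nu Y\le C\sqrt{L\,\KL(\nu)}\le C|\beta|L .
\]
By \eqref{eq:ent} and the comparison with uncoupled nodes,
\[
\KL(\nu_1)=\frac{\beta^2}8\int_0^L\E_\nu\big(h_t+\bar b_t(X^o_t)-b(X^o_t,X^p_t)\big)^2\de t
\le\frac{\beta^2L}8\big(v+C|\beta|^{1/2}+C/L\big).
\]
Thus $\beta^2\tex\to8/v$. We fix $\beta_0$ so that, for $0<|\beta|\le\beta_0$, we have $\tex\in(0,\infty)$ and
\begin{equation}\label{eq:b0}
\tex\,\beta^2(v/4-C|\beta|)\ge7/4,
\end{equation}
with $C$ as in \eqref{eq:bhat}. From now on $\beta$ is fixed, and constants may depend on it.

\textit{Step 4. Proof of (i).}
Take $\epsilon$ small and then $L$ large. On the event \eqref{eq:unif}, an error requires either $\Lambda_{i,S}\ge-\epsilon T$ for a non-generic pair, or $\tilde\Lambda_{i,S}\ge-2\epsilon T$ for a generic pair.

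Since $\tau>\tex$, \eqref{eq:bhat} and \eqref{eq:b0} give $P(\Lambda_{i,S}\ge-\epsilon T\mid G)\le Cd^{-7s/4}$. For $s\ge2$ there are $O(d^{1+s})$ pairs. For $s=1$, the expected number of non-generic pairs is $O(d)$, because a repetition among boundedly many ancestors has probability $O(1/d)$. All these pairs together contribute $o(1)$.

For generic pairs, fix $(i,p)$ and condition on $G$ and on the noise of the tree of $i$. Apply a union bound over $j$, and Markov's inequality to $e^{\tilde\Lambda/(1+\theta)}$. Then use $\min\{1,x\}\le x^\theta$, as in \cite{G65}, and average. After summing over $(i,p)$, the contribution is at most
\[
k\,d^{1+\theta}\exp\{2\epsilon T-\lfloor T/L\rfloor e_L(\theta)\}.
\]
This tends to zero when $\theta$ attains the maximum in \eqref{eq:gal}.

\textit{Step 5. A tilted law.}
Let $g_L=\max_\theta e_L(\theta)/(1+\theta)$, so that $g_L/L\to1/\tex$. For large $L$ the maximizer $\theta$ is positive. Put
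\[
\alpha=\E[e^{\xi_L/(1+\theta)}\mid\omega_1],\qquad
\frac{\mathrm d\nu}{\mathrm dP}=e^{e_L(\theta)}\,e^{\xi_L/(1+\theta)}\,\alpha^{\theta-1}.
\]
Let $Z$ and $Z'$ be the noises of the trees of $p$ and $j$. Let $Y$ consist of the path $X^o$ and the noises of the trees of the other parents. Under $P$, the triple $(Y,Z,Z')$ has a Girsanov density $w(Y,Z)$ with respect to a product of Wiener measures, and $\xi_L=\log w(Y,Z')-\log w(Y,Z)$. Under $\nu$, its density is proportional to
\[
\big(w(Y,Z)\,w(Y,Z')\big)^{1/(1+\theta)}\Big(\int w(Y,z)^{1/(1+\theta)}P(\mathrm dz)\Big)^{\theta-1}.
\]
This is symmetric in $Z$ and $Z'$. Hence $\E_\nu\xi_L=0$. Since $Z$ is part of $\omega_1$, symmetry also gives $\KL(\nu_2)\le\KL(\nu_1)$.

All exponential moments of $\xi_L$ are finite, so we may differentiate $e_L$. Using $\E_\nu\xi_L=0$, we get $e_L'(\theta)=-\E_\nu\log\alpha$. Therefore
\[
\KL(\nu_1)=e_L(\theta)-\theta e_L'(\theta),\qquad \KL(\nu)=e_L(\theta)+(1-\theta)e_L'(\theta).
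\]
At the maximizer, $e_L'(\theta)=g_L$ if $\theta<1$, and $e_L'(\theta)\ge g_L$ if $\theta=1$. In both cases
\begin{equation}\label{eq:tilt}
\KL(\nu_2)\le\KL(\nu_1)\le g_L,\qquad \KL(\nu)=2g_L .
\end{equation}

We also use the law $\mathrm d\nu'=e^{\xi_L}\,\mathrm dP$. By symmetry, $\KL(\nu')=\E_{\nu'}\xi_L=-\E\xi_L\le CL$. Jensen's inequality gives $e_L(\theta)\le-\frac\theta{1+\theta}\E\xi_L$, so $\E_{\nu'}\xi_L\ge4g_L\ge cL$.

\textit{Step 6. Proof of (ii).}
Take independent blocks, a small fraction $\phi$ of them with law $\nu'$ and the rest with law $\nu$. Let $f$ be the density of this product law, and let $f_1$ and $f_2$ be the densities of its two marginals. Since $\tau<\tex$, \eqref{eq:tilt} and the law of large numbers allow us to choose $\phi$ and then $\epsilon>0$ with the following property. For every large fixed $L$, the event
\[
\Omega=\big\{f\le d^{2-\epsilon},\ f_1\le d^{1-\epsilon},\ f_2\le d^{1-\epsilon},\ \tilde\Lambda\ge2\epsilon T\big\}
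\]
satisfies $\E[f\mathbf 1_\Omega]\to1$. Take $L$ large enough for \eqref{eq:unif} to hold with this $\epsilon$.

Let $N=\lfloor d/\log d\rfloor$, and expose $L+2$ generations of ancestors of the nodes $1,\dots,3N$. For each of these nodes, the probability that its ancestry contains a repetition or meets another one is $O(N/d)$. So, with probability tending to one, $G$ contains $2N$ disjoint ancestral trees.

Use $N$ of their roots as targets $i$, each with a chosen parent $p$. Use the other $N$ as replacements $j$. Given $G$, the noises $\omega^i$ and $\omega^j$ of all these trees are independent. The average
\[
\frac1{N^2}\sum_{i,j}(f\mathbf 1_\Omega)(\omega^i,\omega^j)
\]
has mean tending to one. Two terms are independent unless they share an index. Also $\E[f\mathbf 1_\Omega\mid\omega_a]\le f_a\mathbf 1\{f_a\le d^{1-\epsilon}\}$ for $a=1,2$. The variance is therefore at most
\[
N^{-2}d^{2-\epsilon}+2N^{-1}d^{1-\epsilon}\to0 .
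\]
Thus, with probability tending to one, some generic pair lies in $\Omega$. By \eqref{eq:unif}, it has $\Lambda_{i,S}\ge\epsilon T>0$.

The prior on $G$ is uniform, so on this event the true graph is not a posterior mode. A posterior mode maximizes the probability of exact recovery, and (ii) follows.
\end{proof}

\end{document}
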